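# The Limits of Momentum Compensation in Elastic Training: Tight Non-convex Rates for Every Machine Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

When machines join a training job, the momentum buffer still holds the noise of earlier, smaller mini-batches. A standard remedy is to adjust the learning rate. We determine how much such an adjustment can achieve in the worst case. For every schedule of machines and every sequence of positive momentum coefficients, we find the optimal error of heavy-ball SGD over all deterministic nonnegative learning rate schedules, up to universal constants. The losses are smooth and non-convex, the noise has bounded variance, the dimension is unrestricted, and the error is the smallest expected squared gradient norm among the iterates. With fixed momentum, the number of machines that the method effectively uses is a moving *harmonic* mean of the number it is given. Machines that stay only briefly therefore give a bounded gain, however many there are. Rescaling the buffer by the ratio of the mini-batch sizes removes this loss from the leading term, and no other positive rescaling improves that term by more than a constant.

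## 1. Introduction

Shared clusters lend machines to a job and take them back while it runs. In synchronous data parallel training, the mini-batch size then follows a sequence that the optimizer does not control. Lin *et al.* [9] call this setting elastic distributed training. Suppose that $k_t$ machines are present at step $t$. For SGD without momentum, with a learning rate proportional to $k_t^\beta$ and sufficiently many steps $T$, they obtain

$$
\min_{t\le T}\mathbb E\|\nabla L(w_t)\|^2\lesssim \sqrt{C\Delta\sigma^2}\;\frac{\sqrt{\sum_t k_t^{2\beta-1}}}{\sum_t k_t^{\beta}} . \tag{1}
$$

Here $C$ is the smoothness constant, $\Delta$ is the initial gap, and $\sigma^2$ is the variance on one machine. Linear scaling, $\beta=1$, gives the best bound, $\sqrt{C\Delta\sigma^2/\sum_t k_t}$.

Their networks are trained with momentum, and they point out that the assumption behind (1) then fails. Their remedy, Dynamic SGD, raises the learning rate gradually after machines arrive. This leaves a basic question open. Can that warm-up, or any other learning rate schedule, restore the rate of linear scaling?

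In general it cannot. We compute the best rate that a deterministic learning rate schedule can guarantee, separately for each machine schedule. Table 1 shows the simplest consequence.

| Method | Learning rate | Worst-case error |
|---|---|---|
| No momentum [9] | linear scaling | $O(K^{-1/2})$ |
| Momentum $0.9$ | best deterministic schedule | $\Theta(1)$ |
| Momentum $0.9$, buffer multiplied by $k_{t-1}/k_t$ | best deterministic schedule | $\Theta(K^{-1/2})$ |

*Table 1. Error in units of $\sqrt{C\Delta\sigma^2/T}$ for large $T$, when the number of machines alternates between $1$ and $K$ at every step (Corollary 5).*

We make three contributions, all for smooth non-convex losses with bounded variance and deterministic learning rates.

1. We prove a lower bound for every machine schedule and every sequence of positive momentum coefficients. The learning rates may be zero, arbitrarily large or non-monotone, and may be chosen with knowledge of all future machines.
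2. We match it up to a universal constant with an explicit learning rate. Given a target error, this rule needs no knowledge of future machines.
3. We compare ways of compensating the momentum. For short periodic schedules and long runs, the right side of (1) turns out to be the optimal rate with momentum. However, $\beta$ is then the exponent used to rescale the *buffer*, and the learning rate cannot change it.

## 2. Background

### 2.1 Momentum SGD with Changing Mini-batches

Starting from $w_1$ and $u_0=0$, we consider the update

$$
u_t=\mu_tu_{t-1}+\nabla L(w_t)+\xi_t,\qquad w_{t+1}=w_t-\eta_tu_t,\qquad 1\le t\le T. \tag{2}
$$

The vector $\xi_t$ is the mini-batch noise. The numbers $\mu_t>0$ and $\eta_t\ge0$ are deterministic. Any positive rescaling of the buffer can be absorbed into $\mu_t$, so we allow $\mu_t>1$.

### 2.2 Noise in Data Parallel Training

Averaging over $k_t\ge1$ machines divides the variance by $k_t$. We fix $C,\Delta>0$ and $\sigma\ge0$, and use the model of [9, Appendix B.2].

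**Assumption 1.** The loss $L$ is defined on a finite-dimensional Euclidean space, its gradient is $C$-Lipschitz, and $L(w_1)-\inf L\le\Delta$. Conditionally on the past, $\xi_t$ has mean zero and second moment at most $\sigma^2/k_t$.

For given sequences $(k_t)$ and $(\mu_t)$, the optimal error is

$$
\mathcal R=\inf_{\eta_1,\dots,\eta_T\ge0}\ \sup_{L,\,\xi}\ \min_{1\le t\le T}\mathbb E\|\nabla L(w_t)\|^2 ,
$$

where the supremum runs over Assumption 1. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

## 3. Methods

We first define how many machines the buffer effectively uses. We then state the main theorem and outline the hard instance.

### 3.1 The Effective Number of Machines

**Signal and Noise in the Buffer.** Starting from $n_0=v_0=0$, put

$$
n_t=\mu_tn_{t-1}+1,\qquad v_t=\mu_t^2v_{t-1}+\frac1{k_t},\qquad \kappa_t=\frac{n_t}{v_t}. \tag{3}
$$

The gradients in $u_t$ have total weight $n_t$, and the noise in $u_t$ has second moment at most $\sigma^2v_t$. We call $\kappa_t$ the *effective number of machines*.

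**Useful Steps.** For $\varepsilon>0$, let

$$
S(\varepsilon)=\sum_{t=1}^T\min\Big\{\frac1{n_t},\ \frac{\varepsilon\kappa_t}{\sigma^2}\Big\}. \tag{4}
$$

Division by zero is read as $+\infty$. One may think of $S(\varepsilon)$ as the number of exact gradient steps that the run is worth at accuracy $\varepsilon$. Let $\varepsilon_*$ be the unique positive solution of

$$
\varepsilon_*\,\big(1+S(\varepsilon_*)\big)=C\Delta .
$$

### 3.2 The Optimal Rate

**Theorem 2.** *Fix any $T\ge1$, any machine counts $k_t\ge1$ and any coefficients $\mu_t>0$.*

*(a) For every $\varepsilon\ge\varepsilon_*$, the learning rate*

$$
\eta_t=\frac1{8C}\min\Big\{\frac1{n_t^2},\ \frac{\varepsilon}{\sigma^2v_t}\Big\} \tag{5}
$$

*gives $\min_{t\le T}\mathbb E\|\nabla L(w_t)\|^2\le22\,\varepsilon$ under Assumption 1.*

*(b) For every deterministic sequence $\eta_t\ge0$, there are a loss on $\mathbb R^{T+3}$ and independent noise vectors satisfying Assumption 1 such that*

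$$
\|\nabla L(w_t)\|^2\ge\varepsilon_*/33600
$$

*for every iterate and every outcome of the noise.*

*Consequently $\mathcal R\asymp\varepsilon_*$.*

**Remark 1.** For a given target $\varepsilon$, rule (5) uses only the machine counts seen so far, whereas the schedules in (b) may use all of them. Advance notice of the machines is thus worth at most a constant factor in the target.

**Remark 2.** Suppose that $\mu_t=\mu<1$ and that a long run on $k$ machines moves to $k'$ machines. After $i$ more steps, the second entry in (5) is proportional to

$$
\big(\mu^{2i}/k+(1-\mu^{2i})/k'\big)^{-1}.
$$

For $k'>k$ this is a logistic warm-up with no length to tune. The idea of keeping the product of the learning rate and the buffer variance stable appears as a heuristic in [9, Appendix B.3]. Theorem 2 shows that this idea, with the cap in (5), is optimal up to constants.

**Remark 3.** The hard loss depends on the learning rate schedule, and the law of $\xi_t$ depends on $t$, as in [3]. Since (b) holds at all iterates at once, it also covers every rule for selecting one of them.

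The proof is in Appendices A and B.

### 3.3 The Hard Instance

The hard loss must keep the gradient large while the total decrease stays small. It has three parts.

**Rotor.** In two coordinates, the gradient has unit length and turns. Descent and ascent then cancel, up to a change in angular momentum.

**Clock.** A planar trajectory can cross itself, and the prescribed gradients might then conflict. A third coordinate increases fast enough to separate the different visits. A scalar recursion identifies the steps at which it must be accelerated, and there are few of them for any learning rates.

**Noise Coordinates.** When noise dominates the buffer, we let it carry the iterate up small ramps. The height gained cancels almost all of the descent in the first three coordinates. This works even when the current mini-batch is huge, as long as old noise remains in the buffer.

## 4. Related Work

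### 4.1 Training with Changing Mini-batches

Goyal *et al.* [6] popularized linear scaling with warm-up and momentum correction. Lin *et al.* [9] brought these tools to elastic training and derived (1) from the analysis of Ghadimi and Lan [4]. For a fixed mini-batch size and a constant learning rate, the bound of Liu *et al.* [10] has a deterministic term of order $C\Delta/((1-\mu)T)$. Our upper bound borrows their split of the buffer into lag and noise. Kamo and Iiduka [7] and Kondo and Iiduka [8] give upper bounds for momentum with growing mini-batches, and the variance $v_t$ appears in [7]. These upper bounds do not identify the best rate over learning rate schedules.

### 4.2 Lower Bounds for Stochastic Gradient Methods

Arjevani *et al.* [1] give the oracle complexity of non-convex stochastic optimization. Tyurin [14] gives tight time complexities under arbitrarily varying computing power. Those bounds are attained by methods without momentum, so they cannot detect what the buffer costs.

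The closest argument to ours is that of Drori and Shamir [3], for SGD without momentum and with arbitrary step sizes. We take from them the use of a fresh coordinate for each noise vector, the use of noise to raise the loss, and a final truncation of the loss. With momentum, the ramps also slow the iterate down, and steps with little noise need a different mechanism.

Rotating gradients appear in the heavy-ball cycles of Goujaud *et al.* [5] and in a three-dimensional instance of Tao *et al.* [12] for sign-based momentum. The latter paper also bounds momentum SGD from below. Both papers treat constant parameters. Ma and Zhang [11] allow arbitrary predetermined heavy-ball schedules, for noiseless convex losses. To our knowledge, no earlier lower bound captures the interaction between momentum and a changing mini-batch size.

## 5. Results for Elastic Schedules

We now evaluate Theorem 2 for specific methods. Write

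$$
N=\sum_{t\le T}k_t,\qquad N_{\rm eff}=\sum_{t\le T}\kappa_t,\qquad \varepsilon_0=\sqrt{C\Delta\sigma^2/N_{\rm eff}},
$$

and assume $\sigma>0$ until Section 5.3.

**Corollary 3.** *We always have $\mathcal R\gtrsim\min\{C\Delta,\varepsilon_0\}$. If $\varepsilon_0\le C\Delta$ and $\varepsilon_0\,n_t\kappa_t\le\sigma^2$ for all $t$, then $\mathcal R\asymp\varepsilon_0$.*

*Proof.* The bound $S(\varepsilon)\le\varepsilon N_{\rm eff}/\sigma^2$ gives $\varepsilon_*\ge\frac12\min\{C\Delta,\varepsilon_0\}$. Under the extra conditions, $\varepsilon_0S(\varepsilon_0)=C\Delta$, so $\varepsilon_*\le\varepsilon_0$. ∎

**Compared Approaches.** Fix $0<\mu<1$ and $\beta\ge0$, and take $\mu_t=\mu\,(k_{t-1}/k_t)^\beta$ for $t\ge2$.

- $\beta=0$ compensates through the learning rate only. It includes linear scaling with the momentum correction of [6], and Dynamic SGD with any warm-up.
- $\beta=1/2$ rescales the old noise to the variance of the new mini-batch.
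- $\beta=1$ accumulates sums of gradients instead of averages. This buffer is proposed, without analysis, in [9, Appendix B.4].

Unrolling (3) gives

$$
n_t=\sum_{s\le t}\mu^{t-s}\Big(\frac{k_s}{k_t}\Big)^{\beta},\qquad
\kappa_t=k_t^\beta\,\frac{\sum_{s\le t}\mu^{t-s}k_s^{\beta}}{\sum_{s\le t}\mu^{2(t-s)}k_s^{2\beta-1}} . \tag{6}
$$

If the machine counts are bounded, then $n_t\kappa_t$ is bounded and $N_{\rm eff}\to\infty$. In that case $\mathcal R\asymp\varepsilon_0$ for all sufficiently large $T$. We will also use

$$
\frac{\sum_{s\le t}\mu^{t-s}}{\sum_{s\le t}\mu^{2(t-s)}}=\frac{1+\mu}{1+\mu^t}\in[1,2]. \tag{7}
$$

### 5.1 Compensation through the Learning Rate

Let $\bar k_t$ be the harmonic mean of $k_1,\dots,k_t$ with weights proportional to $\mu^{2(t-s)}$. For $\beta=0$, (6) and (7) give

$$
\bar k_t\le\kappa_t\le2\bar k_t .
$$

A harmonic mean is dominated by its smallest entries, so a small mini-batch limits the steps that follow it.

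**Corollary 4.** *Let $\mu_t=\mu$. Let the schedule repeat $\tau$ steps on one machine followed by $\tau$ steps on $K$ machines, with $T$ a multiple of $2\tau$. Then, for every $K$,*

$$
\mathcal R\gtrsim\min\Big\{C\Delta,\ \mu^{\tau}\sqrt{C\Delta\sigma^2/T}\Big\}.
$$

*On the other hand, $N_{\rm eff}\ge KT/8$ if $\mu^\tau\le1/K$.*

*Proof.* Pair each step $s\le t$ on $K$ machines with the one-machine step $s-\tau$. This shows that one-machine steps carry at least a fraction $1/(1+\mu^{-2\tau})$ of the weight in $\bar k_t$. Hence $\kappa_t\le4\mu^{-2\tau}$, and Corollary 3 gives the first claim.

At the $i$-th step of a phase on $K$ machines, the same fraction is at most $\mu^{2i}$. If $\mu^\tau\le1/K$ and $i\ge\tau/2$, then $\bar k_t\ge K/2$. At least $T/4$ steps are of this kind. ∎

For large $K$, a stay of order $\log K/\log(1/\mu)$ steps is therefore necessary and sufficient for $N_{\rm eff}$ to be a constant fraction of $N$.

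### 5.2 Compensation through the Buffer

**Corollary 5.** *Let $(k_t)$ have period $P$, where $\mu^P\ge1/2$. Then, for all sufficiently large $T$,*

$$
\mathcal R\asymp\sqrt{C\Delta\sigma^2}\;\frac{\sqrt{\sum_t k_t^{2\beta-1}}}{\sum_t k_t^{\beta}} .
$$

*Proof.* Write $\langle f\rangle$ for the average of a nonnegative $P$-periodic sequence $f$. For $t\ge P$, cut $\{1,\dots,t\}$ from the right into full periods and a remainder. The weights $\mu^{t-s}$ and $\mu^{2(t-s)}$ vary by a factor of at most $4$ within a period. The remainder contributes no more to a weighted sum than the latest period does. Each of the two weighted averages of $f$ is thus within a factor $8$ of $\langle f\rangle$.

By (6) and (7), $\kappa_t\asymp k_t^\beta\langle k^\beta\rangle/\langle k^{2\beta-1}\rangle$ for $t\ge P$. Sum over $t$ and apply Corollary 3. ∎

On these schedules, compensation through the learning rate alone is confined to the $\beta=0$ case of (1). That is the bound which SGD without momentum obtains with no scaling at all.

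**Corollary 6.** *For every machine schedule and every sequence $\mu_t>0$, we have $N_{\rm eff}\le2N$. For $\beta=1$ and $K=\max_tk_t$, we have $N_{\rm eff}\ge N$ and*

$$
\mathcal R\lesssim\sqrt{\frac{C\Delta\sigma^2}{N}}+\frac{C\Delta K}{(1-\mu)N}.
$$

*Proof.* Let $\omega_t=(\mu_2\cdots\mu_t)^{-1}$ and $q_t=\sum_{s\le t}\omega_s^2/k_s$, so that $\kappa_t=\omega_t\sum_{s\le t}\omega_s/q_t$. Put $c_s=\omega_s\sum_{t\ge s}\omega_t/q_t$. Then

$$
\sum_sc_s=N_{\rm eff},\qquad \sum_s\frac{c_s^2}{k_s}=\sum_{t,t'}\frac{\omega_t\omega_{t'}}{q_{\max(t,t')}}\le2N_{\rm eff}.
$$

Cauchy–Schwarz gives $N_{\rm eff}^2\le2NN_{\rm eff}$.

For $\beta=1$, (6) gives $\kappa_t\ge k_t$ and $1/n_t\ge(1-\mu)k_t/K$. Hence $S(\varepsilon)\ge N\min\{(1-\mu)/K,\ \varepsilon/\sigma^2\}$, and Theorem 2 applies. ∎

No other exponent has $N_{\rm eff}\asymp N$ uniformly over schedules and $\mu$. Take a period with one step on $K$ machines and $\lceil K^\beta\rceil$ steps on one machine, and choose $\mu$ with $\mu^P\ge1/2$. The proof of Corollary 5 gives $N_{\rm eff}/N\asymp K^{-|1-\beta|}$ for large $T$.

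### 5.3 Static Training

The theorem also shows that no deterministic learning rate schedule removes the factor $1/(1-\mu)$ from the bound of [10].

**Corollary 7.** *Let $k_t=k$, $\mu_t=\mu\in(0,1)$ and $T\ge\frac1{1-\mu}\log\frac e{1-\mu}$. Then*

$$
\mathcal R\asymp\min\Big\{C\Delta,\ \frac{C\Delta}{(1-\mu)T}+\sqrt{\frac{C\Delta\sigma^2}{kT}}\Big\}.
$$

*Proof.* Here $k\le\kappa_t\le2k$ and $1-\mu\le1/n_t\le1-\mu+1/t$. The condition on $T$ gives $\log(eT)\le2(1-\mu)T$. Thus $S(\varepsilon)\asymp T\min\{1-\mu,\ \varepsilon k/\sigma^2\}$, and solving for $\varepsilon_*$ gives the claim. ∎

## 6. Conclusion and Future Work

We have determined, up to universal constants, the best worst-case error that deterministic learning rates can give heavy-ball SGD on any elastic schedule. With fixed momentum, the leading term is governed by a moving harmonic mean of the machine counts. Weighting the buffer by mini-batch size recovers their total. The difference matters when machines change within a few momentum time scales. The random schedules tested in [9] change every five epochs and lie outside that regime.

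Our constants are not optimized. The lower bound does not address randomized or gradient-dependent learning rates, averaged iterates, or Nesterov and Adam updates. It would also be useful to know whether the noisy part of the construction is possible in fixed dimension.

# Appendix

Both proofs use a change of variables that removes the decay of the buffer. Let $\sigma_t^2=\sigma^2/k_t$ and $\omega_1=1$, and put

$$
\omega_t=\frac{\omega_{t-1}}{\mu_t},\qquad \Omega_t=\sum_{s\le t}\omega_s,\qquad Q_t=\sum_{s\le t}\omega_s^2\sigma_s^2,\qquad V_t=\frac{Q_t}{\Omega_t^2}.
$$

With $U_t=\omega_tu_t$ and $\gamma_t=\eta_t/\omega_t$, update (2) becomes

$$
U_t=U_{t-1}+\omega_t\big(\nabla L(w_t)+\xi_t\big),\qquad w_{t+1}=w_t-\gamma_tU_t. \tag{8}
$$

We have $n_t=\Omega_t/\omega_t$ and $V_t=\sigma^2v_t/n_t^2$. Therefore

$$
S(\varepsilon)=\sum_t\alpha_t\lambda_t,\qquad\text{where}\quad \alpha_t=\frac{\omega_t}{\Omega_t},\quad \lambda_t=\min\Big\{1,\frac{\varepsilon}{V_t}\Big\}. \tag{9}
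$$

## A. Proof of the Upper Bound

Put $p_t=\alpha_t\lambda_t$, $g_t=\nabla L(w_t)$ and $m_t=U_t/\Omega_t$. Rule (5) reads $w_{t+1}=w_t-p_tm_t/(8C)$, so

$$
\Omega_s\|g_{s+1}-g_s\|\le\tfrac18\,\omega_s\lambda_s\|m_s\|. \tag{10}
$$

Summation by parts gives $m_t=g_t+d_t+\Xi_t/\Omega_t$, where

$$
d_t=-\frac1{\Omega_t}\sum_{s<t}\Omega_s(g_{s+1}-g_s),\qquad \Xi_t=\sum_{s\le t}\omega_s\xi_s,\qquad \mathbb E\|\Xi_t\|^2\le\Omega_t^2V_t .
$$

Let $G_t$, $D_t$ and $M_t$ be the second moments of $g_t$, $d_t$ and $m_t$. Then $\sqrt{M_t}\le\sqrt{G_t}+\sqrt{D_t}+\sqrt{V_t}$. Since $\lambda_t\le1$ and $\lambda_tV_t\le\varepsilon$, it follows that

$$
\lambda_tM_t\le3(G_t+D_t+\varepsilon),\qquad \lambda_t\sqrt{M_tV_t}\le\tfrac32\varepsilon+\lambda_t(G_t+D_t). \tag{11}
$$

Also $\sum_{t>s}\omega_t/\Omega_t^2\le1/\Omega_s$. Hence, for all $y_s\ge0$,

$$
\sum_tp_t\sum_{s<t}\frac{\omega_s}{\Omega_t}\,y_s\le\sum_s\alpha_sy_s. \tag{12}
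$$

Write $\mathcal G=\sum_tp_tG_t$, $\mathcal D=\sum_tp_tD_t$ and $\mathcal E=\varepsilon S(\varepsilon)$.

**Lag.** By (10) and Jensen's inequality, $D_t\le\frac1{64}\sum_{s<t}(\omega_s/\Omega_t)\lambda_s^2M_s$. Then (11) and (12) give $\mathcal D\le\frac3{64}(\mathcal G+\mathcal D+\mathcal E)$, so

$$
\mathcal D\le(\mathcal G+\mathcal E)/20 .
$$

**Correlation with Old Noise.** Each $\xi_t$ is conditionally centered, so

$$
\mathbb E\langle g_t,\Xi_t\rangle=\sum_{s<t}\mathbb E\langle g_{s+1}-g_s,\Xi_s\rangle.
$$

By (10), its absolute value is at most $\frac18\sum_{s<t}\omega_s\lambda_s\sqrt{M_sV_s}$. Apply (11). Use $\sum_{s<t}\omega_s\le\Omega_t$ for the term in $\varepsilon$, and (12) for the rest. This gives

$$
\sum_t\frac{p_t}{\Omega_t}\,\big|\mathbb E\langle g_t,\Xi_t\rangle\big|\le\tfrac3{16}\mathcal E+\tfrac18(\mathcal G+\mathcal D).
$$

**Descent.** Smoothness gives

$$
8C\Delta\ge\sum_tp_t\,\mathbb E\langle g_t,m_t\rangle-\tfrac1{16}\sum_tp_t^2M_t .
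$$

We have $|\mathbb E\langle g_t,d_t\rangle|\le G_t/8+2D_t$. By (11), we also have $\sum_tp_t^2M_t\le3(\mathcal G+\mathcal D+\mathcal E)$. Combining these estimates,

$$
8C\Delta\ge\tfrac9{16}\mathcal G-\tfrac{37}{16}\mathcal D-\tfrac38\mathcal E\ge\tfrac7{16}\mathcal G-\tfrac12\mathcal E .
$$

Therefore

$$
\min_tG_t\le\frac{128}{7}\,\frac{C\Delta}{S(\varepsilon)}+\frac87\,\varepsilon .
$$

For $\varepsilon\ge\varepsilon_*$ we have $C\Delta\le\varepsilon(1+S(\varepsilon))$. If $S(\varepsilon)\ge10$, the last display is at most $22\varepsilon$. Otherwise $G_1\le2C\Delta\le22\varepsilon$. This proves Theorem 2(a). ∎

## B. Proof of the Lower Bound

We prove a normalized statement, with $S$ defined by (9).

**Proposition 8.** *Let $\omega_t>0$, $\sigma_t\ge0$ and $\gamma_t\ge0$ be arbitrary. There are a loss $L$ on $\mathbb R^{T+3}$ with $80$-Lipschitz gradient, and independent centered noise vectors with $\|\xi_t\|=\sigma_t$, such that*

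$$
L(0)-\inf L\le420\,(1+S(32)),
$$

*and every iterate of (8) started at $w_1=0$ satisfies $\|\nabla L(w_t)\|\ge1$.*

*Proof of Theorem 2(b).* Set $\varepsilon=\varepsilon_*/1050$, $A=\sqrt{\varepsilon/32}$ and $c=C/80$. Apply the proposition with noise levels $\sigma_t/A$ and steps $c\gamma_t$, and call the resulting loss $\bar L$. The normalized quantity $S(32)$ equals the original $S(\varepsilon)$.

Take $L(w)=(A^2/c)\,\bar L(cw/A)$ and multiply the noise by $A$. The iterates are the normalized ones multiplied by $A/c$. The gradient is $C$-Lipschitz, and the initial gap is at most $1050\,\varepsilon(1+S(\varepsilon))/C\le\Delta$. Finally, $\|\nabla L(w_t)\|^2\ge A^2=\varepsilon_*/33600$. ∎

The rest of this appendix proves the proposition, so $\lambda_t=\min\{1,32/V_t\}$ from now on. We write

$$
w=(x,y,z)\in\mathbb R\times\mathbb C\times\mathbb R^T
$$

for the clock, the rotor and the noise coordinates. We first prescribe values and gradients along the trajectories, and then interpolate them.

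### B.1 Blocks and Levels

Let $s_1=1$, and let $s_{j+1}$ be the first $t$ with $\Omega_t\ge2\Omega_{s_j}$. If there is none, set $s_{j+1}=T+1$ and stop. Block $j$ consists of the steps $s_j\le t<s_{j+1}$. With $W_j=\Omega_{s_j}$, we have $W_j\le\Omega_t<2W_j$ on this block.

Call block $j$ and its steps *quiet* if $V_{s_j}\le32$, and *noisy* otherwise. Let $q$ be the number of quiet blocks.

**Lemma 9.** $\sum_j\lambda_{s_j}\le\frac83S(32)$.

*Proof.* Put $s_0=0$ and $W_0=0$. For $s_{j-1}<t\le s_j$, the inequality $Q_t\le Q_{s_j}$ gives $\lambda_t\ge\lambda_{s_j}\Omega_t^2/W_j^2$. Hence

$$
\alpha_t\lambda_t\ge\lambda_{s_j}\frac{\omega_t\Omega_t}{W_j^2}\ge\lambda_{s_j}\frac{\Omega_t^2-\Omega_{t-1}^2}{2W_j^2}.
$$

Since $W_{j-1}\le W_j/2$, the sum over these $t$ is at least $\frac38\lambda_{s_j}$. ∎

Let $\tilde\gamma_t=\gamma_t$ on quiet steps and $\tilde\gamma_t=0$ on noisy steps. Starting from $r_0=0$, define

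$$
R_t=r_{t-1}+\omega_t,\qquad \frac1{r_t}=\frac1{R_t}+\tilde\gamma_t. \tag{13}
$$

We also define *levels* $\rho_t$, starting from $\rho_0=0$. A step $t$ is *marked* if it is quiet and $R_t>2\rho_{t-1}$. Set $\rho_t=R_t$ on marked steps and $\rho_t=\rho_{t-1}$ on all others. The levels are nondecreasing, $\rho_t\le\Omega_t$, and

$$
R_t\le2\rho_t\quad\text{on quiet steps}. \tag{14}
$$

**Lemma 10.** *At most $4q$ steps are marked.*

*Proof.* For a quiet block $j$, put

$$
\phi_j=\log_2\frac{2W_j}{\rho_{s_j}},\qquad \phi_j'=\log_2\frac{2W_j}{\rho_{s_{j+1}-1}}\ge0 .
$$

Put $\phi_j'=0$ for noisy blocks and for $j=0$. Each mark more than doubles the level, so a quiet block $j$ has at most $1+\phi_j-\phi_j'$ marks. By telescoping, it suffices to prove $\phi_j\le3+\phi'_{j-1}$.

Suppose that $j=1$, or that block $j-1$ is noisy, or that $W_j\ge4W_{j-1}$. In these three cases, $R_{s_j}$ is at least $W_1$, $W_j-W_{j-1}$ and $W_j-2W_{j-1}$ respectively. So $R_{s_j}\ge W_j/2$, and (14) gives $\phi_j\le3$.

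In the remaining case, block $j-1$ is quiet and $W_j<4W_{j-1}$. Monotonicity of the levels then gives $\phi_j\le2+\phi'_{j-1}$. ∎

### B.2 The Clock

We will have $-\partial_xL=a(x_t)$ at the iterates, for a function $a:\mathbb R\to[0,1]$. By (8), the clock then follows

$$
X_t=\sum_{s\le t}\omega_sa(x_s),\qquad x_{t+1}=x_t+\gamma_tX_t,\qquad x_1=0. \tag{15}
$$

For $1\le t\le T+1$, write

$$
B_t=\sum_{s<t,\ s\text{ noisy}}\gamma_s\Omega_s .
$$

**Lemma 11.** *There is a $1$-Lipschitz function $a:\mathbb R\to[0,1]$ such that $a(x_t)=1$ on noisy steps, $X_t\ge\rho_t$ and $X_t>0$ on all steps, and*

$$
\int_0^{x_t}a(x)\,dx\le B_t+5q+1\qquad(t\le T+1).
$$

*Proof.* Consider the compact convex set of sequences $\tilde x\in\mathbb R^{T+1}$ with $\tilde x_1=0$ and $0\le\tilde x_{t+1}-\tilde x_t\le\gamma_t\Omega_t$. Given such a sequence, define

$$
E=\{\tilde x_t:t\text{ marked}\}\cup\bigcup_{t\text{ noisy}}[\tilde x_t,\tilde x_{t+1}],\qquad a(x)=\big(1-\operatorname{dist}(x,E)\big)_+ .
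$$

The set $E$ is nonempty because step $1$ is marked or noisy. Running (15) with this $a$ produces another sequence in the same convex set, and it depends continuously on $\tilde x$. By Brouwer's theorem we may choose $\tilde x=x$.

Then $a(x_t)=1$ on marked and noisy steps. In particular, $X_t\ge\omega_1>0$. For every $t$,

$$
a(x_{t+1})\le a(x_t)+\tilde\gamma_tX_t .
$$

On quiet steps this is the Lipschitz bound, and on noisy steps both values of $a$ equal $1$.

We claim that $X_{t-1}\ge a(x_t)r_{t-1}$. This is clear for $t=1$. If it holds for $t$, then adding $\omega_ta(x_t)$ gives $X_t\ge a(x_t)R_t$. Hence

$$
a(x_{t+1})\le X_t(1/R_t+\tilde\gamma_t)=X_t/r_t,
$$

which completes the induction. On marked steps we obtain $X_t\ge R_t=\rho_t$. Since $X_t$ is nondecreasing, $X_t\ge\rho_t$ on all steps.

Finally, $E\cap[0,x_t]$ has length at most $B_t$. There are at most $4q$ marked steps and at most $q+1$ maximal runs of noisy steps, so $E$ has at most $5q+1$ components. Each contributes at most $1$ to the integral of $a$ outside $E$. ∎

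### B.3 The Rotor

We will have $-\nabla_yL=b_t$ at the iterates, where $b_t\in\mathbb C$ has modulus $1$. Thus

$$
Y_t=\sum_{s\le t}\omega_sb_s,\qquad y_{t+1}=y_t+\gamma_tY_t,\qquad y_1=0 .
$$

Let $b_1=1$ and $\zeta_t=b_t\overline{Y_t}$. Parametrize step $t$ by $(x_t,y_t)+\gamma(X_t,Y_t)$ for $0\le\gamma\le\gamma_t$. Along this segment, set

$$
b=b_t\exp\big(i\min\{\rho_t\gamma,\ \pi-\arg\zeta_t\}\big)
$$

if the step is quiet, with the convention $\arg0=\pi$. Set $b=b_t$ if it is noisy. Let $b_{t+1}$ be the value at the end of the segment.

The point $\zeta=b\overline Y$ therefore alternates between two moves. It is translated to the right by $\omega_t$, arriving at $\zeta_t$. It then turns counterclockwise through the angle $\rho_t\tilde\gamma_t$, stopping early if it reaches the nonpositive real axis. It stays in the closed upper half-plane, so its argument lies in $[0,\pi]$.

**Lemma 12.** *We have $|Y_t|\le38\rho_t$ on quiet steps, and $|Y_t|\le38X_t$ on all steps.*

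*Proof.* Let $t$ be quiet and put $\rho=\rho_t$. Then $R_s\le2\rho$ for all $s\le t$. For quiet $s$ this follows from (14), and from a noisy step $R$ increases until the next quiet step. By (13) and (14),

$$
R_s-r_s\le\tilde\gamma_sR_s^2\le4\rho\cdot\rho_s\tilde\gamma_s\qquad(s\le t). \tag{16}
$$

View the moves of $\zeta$ as a continuous path from $0$ to $\zeta_t$, and suppose that $|\zeta_t|>8\rho$. Turns preserve the modulus. So the last moment at which $|\zeta|=8\rho$ belongs to a translation, say the one ending at $\zeta_{t_0}$.

Let $t_1$ be the first $s\in[t_0,t)$ whose turn ends on the negative real axis, or $t_1=t$ if there is none. After such a turn, the path stays on that axis and moves toward $0$, which it does not reach. Hence

$$
|\zeta_t|\le|\zeta_{t_1}|\le8\rho+\ell,
$$

where $\ell$ is the total length of the translations from the chosen moment until $\zeta_{t_1}$.

The turns with $t_0\le s<t_1$ do not stop early. Their total angle is $\Theta=\sum_{t_0\le s<t_1}\rho_s\tilde\gamma_s$. On this part of the path $|\zeta|\ge8\rho$, so the translations lower the argument by at most $\ell/(8\rho)$. Thus $\Theta\le\pi+\ell/(8\rho)$. By (13) and (16),

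$$
\ell\le\sum_{s=t_0}^{t_1}\omega_s\le R_{t_1}+\sum_{s=t_0}^{t_1-1}(R_s-r_s)\le2\rho+4\rho\,\Theta\le(2+4\pi)\rho+\frac\ell2 .
$$

So $\ell<30\rho$, and $|Y_t|=|\zeta_t|\le38\rho$.

Lemma 11 now gives the second claim on quiet steps. On a noisy step, $X$ increases by $\omega_t$ and $|Y|$ increases by at most $\omega_t$. The second claim follows by induction. ∎

**Lemma 13.** *Along the polygon from $(x_1,y_1)$ to any $(x_t,y_t)$,*

$$
\int\langle b,dy\rangle\le B_t+152q .
$$

*Proof.* A noisy step $s$ contributes at most $\gamma_s|Y_s|\le\gamma_s\Omega_s$.

On a quiet step $s$, the integrand is $\operatorname{Re}\zeta\,d\gamma$. While $\zeta$ turns, this equals $d(\operatorname{Im}\zeta)/\rho_s$. After $\zeta$ stops, it is nonpositive. Translations and noisy steps leave $\operatorname{Im}\zeta$ unchanged.

The bounds for the quiet steps that share a level $\rho$ therefore telescope. At the first of these steps $\operatorname{Im}\zeta\ge0$, and after the last $\operatorname{Im}\zeta\le38\rho$ by Lemma 12. Each level contributes at most $38$, and there are at most $4q$ positive levels by Lemma 10. ∎

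Define the prescribed values

$$
F_t=-\int\big(a\,dx+\langle b,dy\rangle\big),
$$

integrating along the polygon up to $(x_t,y_t)$. Lemmas 11 and 13 give

$$
F_t\ge-2B_t-157q-1. \tag{17}
$$

### B.4 The Noise Coordinates

Let $\xi_t=\pm\sigma_te_t$ with independent fair signs, where $e_t$ is the $t$-th basis vector of the $z$-space. The next lemma cancels the term $2B_t$ in (17).

**Lemma 14.** *There is a function $h(z)=\sum_sh_s(z^{(s)})$ with $1$-Lipschitz gradient and $h(0)=0$ such that every trajectory of (8) on $h$, started at $0$, satisfies*

$$
\|\nabla h(z_t)\|\le2,\qquad h(z_t)\ge2B_t-4\sum_{j\text{ noisy}}\lambda_{s_j}\qquad(t\le T+1).
$$

*Proof.* Every $h_s$ will be even, with $h_s(0)=h_s'(0)=0$. Coordinate $s$ then stays at zero until $\xi_s$ arrives, and changing the sign of $\xi_s$ only reflects that coordinate. So it suffices to treat the outcome $\xi_t=-\sigma_te_t$ for all $t$. Starting from $Z_0=0$, the dynamics are

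$$
Z_t=Z_{t-1}+\omega_t\big(\sigma_te_t-\nabla h(z_t)\big),\qquad z_{t+1}=z_t+\gamma_tZ_t .
$$

We define $h_s'$ block by block, on the interval that coordinate $s$ sweeps during the block. We maintain three properties:

- All entries of $Z_t$ are nonnegative, so these intervals have disjoint interiors.
- Each $h_s'$ vanishes at the ends of these intervals.
- The gradients in a noisy block $j$ reduce $\|Z\|^2$ by at most $16W_j^2$, and those in a quiet block are zero.

In a quiet block, set every $h_s'$ to zero. In a noisy block $j$, do the same for the coordinates $s>s_j$. For the other coordinates, write $Z_{s_j}=\nu\theta$ with $\nu=\|Z_{s_j}\|$. Each noise vector has added $\omega_s^2\sigma_s^2$ to $\|Z\|^2$, and $Q_{s_j}>32W_j^2$. Hence

$$
\nu^2\ge Q_{s_j}-16\sum_{i<j}W_i^2\ge Q_{s_j}-\tfrac{16}3W_j^2\ge\tfrac12Q_{s_j}\ge16W_j^2 .
$$

Put $\delta=8W_j/\nu$. Then

$$
\delta W_j\le\nu/2,\qquad \delta^2\le128/V_{s_j}=4\lambda_{s_j}\le4 .
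$$

For a length $\bar\ell\ge0$, consider the ramp slope $\varphi(\ell)=\big(\min\{\delta,\ \ell,\ \bar\ell-\ell\}\big)_+$. Starting from $\ell_{s_j}=0$ and $\nu_{s_j}=\nu$, run the scalar recursion

$$
\ell_{t+1}=\ell_t+\gamma_t\nu_t\quad(s_j\le t<s_{j+1}),\qquad \nu_t=\nu_{t-1}-\omega_t\varphi(\ell_t)\quad(s_j<t<s_{j+1}).
$$

The weights in the second recursion sum to less than $W_j$. For every $\bar\ell$, therefore,

$$
\nu\ge\nu_t\ge\nu-\delta W_j\ge\nu/2 .
$$

The endpoint $\ell_{s_{j+1}}$ is a bounded, nonnegative, continuous function of $\bar\ell$. By the intermediate value theorem we can choose $\bar\ell=\ell_{s_{j+1}}$. Set

$$
h_s'\big(z^{(s)}_{s_j}+\theta_s\ell\big)=\theta_s\,\varphi(\ell)\qquad(0\le\ell\le\bar\ell,\ \ s\le s_j).
$$

These pieces are $1$-Lipschitz and vanish at both ends. During the block, the coordinates $s\le s_j$ have position $z_{s_j}+\ell_t\theta$, momentum $\nu_t\theta$ and gradient $\varphi(\ell_t)\theta$. The gradient has norm at most $\delta\le2$. The loss of squared momentum is at most $2\nu\delta W_j=16W_j^2$. All three properties are preserved.

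On $[0,\bar\ell]$ we have $\varphi(\ell)\ge\delta-(\delta-\ell)_+-(\delta-\bar\ell+\ell)_+$. For $s_j\le t\le s_{j+1}$, it follows that

$$
h(z_t)-h(z_{s_j})=\int_0^{\ell_t}\varphi\ \ge\ \delta\ell_t-\delta^2\ \ge\ 4W_j\sum_{s=s_j}^{t-1}\gamma_s-4\lambda_{s_j}.
$$

Since $4W_j\ge2\Omega_s$ on the block, summing over the blocks gives the stated bound. To finish, set $h_s'=0$ beyond the last position of coordinate $s$, and extend $h_s$ evenly. ∎

### B.5 Interpolation

The last tool is a known extension result [13, 3]. We include a short proof, which uses the convex envelope formula of [2].

**Lemma 15.** *Given finitely many triples $(w_i,f_i,g_i)$, define*

$$
q_i^\pm(w)=f_i+\langle g_i,w-w_i\rangle\pm\tfrac C2\|w-w_i\|^2 .
$$

*Suppose that $q_i^-\le q_j^+$ everywhere, for all $i,j$. Equivalently, suppose that for all $i,j$,*

$$
\Big|f_j-f_i-\tfrac12\langle g_i+g_j,w_j-w_i\rangle\Big|\le\frac C4\|w_j-w_i\|^2-\frac1{4C}\|g_j-g_i\|^2. \tag{18}
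$$

*Then some function $L$ with $C$-Lipschitz gradient satisfies $L(w_i)=f_i$, $\nabla L(w_i)=g_i$ and*

$$
\inf L\ge f_*:=\min_i\Big(f_i-\frac{\|g_i\|^2}{2C}\Big).
$$

*Proof.* The equivalence follows by minimizing the quadratic $q_j^+-q_i^-$.

Let $\psi_j=q_j^++\frac C2\|\cdot\|^2$, and let $\Psi$ be the convex envelope of $\min_j\psi_j$. Its conjugate $\max_j\psi_j^*$ is $1/(2C)$-strongly convex. So $\Psi$ is convex with $2C$-Lipschitz gradient, and $L=\Psi-\frac C2\|\cdot\|^2$ has $C$-Lipschitz gradient.

Both $q_i^-+\frac C2\|\cdot\|^2$ and $f_*+\frac C2\|\cdot\|^2$ are convex minorants of $\min_j\psi_j$. Hence $q_i^-\le L\le q_i^+$ and $L\ge f_*$. The first pair of inequalities fixes the value and gradient at $w_i$. ∎

*Proof of Proposition 8.* First consider the data in $\mathbb R^3$, with points $(x_t,y_t)$, values $F_t$ and gradients $-(a(x_t),b_t)$. Since $X_t>0$, the polygon is a graph over $x$. As functions of $x$ along it:

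- $a$ is $1$-Lipschitz;
- $b$ is $1$-Lipschitz, because $\rho_t\le X_t$;
- $y$ is $38$-Lipschitz, by Lemma 12.

Take two vertices whose $x$-coordinates differ by $d$. Between them, $a$ and $b$ each stay within $d/2$ of the average of their endpoint values. So the left side of (18) is at most $(1+38)d^2/2$. With $C=80$, the right side is at least $20d^2-2d^2/320$. Thus (18) holds.

The condition $q_i^-\le q_j^+$ with $C=80$ also holds for any values and gradients sampled from $h$. Adding the inequalities for the two groups of coordinates, it holds for the finite family

$$
\Big((x_t,y_t,z_t),\quad F_t+h(z_t),\quad \big(-a(x_t),\,-b_t,\,\nabla h(z_t)\big)\Big),
$$

where $t\le T+1$ and $z_t$ ranges over all outcomes of the noise.

Let $L$ be the function given by Lemma 15. By induction on $t$, update (8) on $L$ follows the prescribed trajectories. Hence $1\le\|\nabla L(w_t)\|^2\le6$, and $L(0)=0$.

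Quiet blocks have $\lambda_{s_j}=1$. By (17) and Lemmas 9, 14 and 15,

$$
L(0)-\inf L\le157q+4\sum_{j\text{ noisy}}\lambda_{s_j}+1+\frac6{160}\le157\sum_j\lambda_{s_j}+2\le420\,\big(1+S(32)\big).
$$

This proves the proposition and completes the proof of Theorem 2. ∎
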